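# The Price of Property Generalization: Tight Bounds for Privacy and Replicability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Kane, Lovett, and Mahajan showed that, at constant accuracy and under arbitrary distributional assumptions, a realizable learner with $n$ samples yields an agnostic learner with $O(n)$ samples. They proposed that desirable properties of learners carry over in a similar way, and left privacy as an open case. Polynomial reductions preserving privacy and replicability have since been found, but to our knowledge no superlinear lower bound was known for private learning, and neither exponent had been determined.

We determine both. Preserving $(1,\beta)$-differential privacy costs $\Theta(n^2/\log(1/\beta))$ samples in the worst case, although the cost in the distribution-free model is linear. Preserving replicability costs $\Theta(n^3)$. Our lower bounds hold for every algorithm, even one that only seeks error $0.49$ when the optimum is an arbitrarily small constant. We also show that privately releasing a non-uniform cover, the object behind the original reduction, can require $2^{\Omega(n)}$ samples.

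## 1 Introduction

For binary classification at constant accuracy, agnostic learning costs no more than realizable learning, up to a constant factor. Hopkins, Kane, Lovett, and Mahajan (HKLM) [HKLM24] gave an explanation of this fact that does not use uniform convergence. Run a realizable learner on all $2^n$ labelings of $n$ unlabeled points. The outputs form a *non-uniform cover*: any fixed hypothesis is probably close to one of them. Then choose among the outputs with $O(n)$ labeled examples. The argument applies even in the *distribution-family model*, where the marginal is promised to lie in an arbitrary known family.

HKLM viewed this as one instance of a wider principle, *property generalization*, and applied it in many settings. For differential privacy their method gives a *semi*-private learner, which leaves the $n$ unlabeled points unprotected. They left open whether it extends to properties, privacy in particular, that restrict how all of the data is used. Such an extension needs a realizable learner that already has the property. So we ask: *if a class is realizably learnable from $n$ samples by a private or replicable algorithm, how many samples does an agnostic learner with the same property need?*

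There is reason to expect the answer $O(n)$ for privacy. This is correct in the distribution-free model [BNS15, ABMS20], and for pure privacy under any family of marginals [BNS13]. For general families, Bun et al. [BGH+23] gave a cubic reduction for replicability and derived from it a larger polynomial bound for approximate privacy. We show that a polynomial loss is unavoidable, and identify it.

**Theorem 1.1 (Privacy (Informal Theorems 5.1 and 7.1)).** *Let $e^{-cn}\le\beta\le n^{-2}$. Every class with a $(1,\beta)$-private realizable learner on $n$ samples has a $(1,\beta)$-private agnostic learner on $O(n^2/\log(1/\beta))$ samples. For some classes this many are necessary.*

**Theorem 1.2 (Replicability (Informal Theorem 5.3)).** *Some classes have a replicable realizable learner on $n$ samples, while every replicable agnostic learner needs $\Omega(n^3)$. Hence the cubic reduction of [BGH+23] is optimal in $n$.*

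At constant accuracy and confidence, the picture is now as follows.

| Property preserved | Worst-case agnostic cost | Upper bound | Lower bound |
|---|---|---|---|
| None | $\Theta(n)$ | [HKLM24] | trivial |
| Pure privacy | $\Theta(n)$ | argument of [BNS13] | trivial |
| $(1,\beta)$-privacy | $\Theta(n^2/\log(1/\beta))$ | Theorem 7.1 | Theorem 5.1 |
| Replicability | $\Theta(n^3)$ | [BGH+23] | Theorem 5.3 |

The most direct way to remove the public data from HKLM's learner would be to build its cover privately. This is far more expensive than the learning problem itself.

**Theorem 1.3 (Private Covers (Informal Theorem 6.1)).** *For any bound on the size of the cover, there is a class with a private realizable learner on $n$ samples for which privately releasing a non-uniform cover takes $2^{\Omega(n)}$ samples.*

### 1.1 Proof Overview

All three lower bounds use one construction. A typical example carries $L=2^{\Theta(n)}$ noisy copies of a bit, each encrypted under its own key. A small fraction $p$ of the examples are *hints*, which reveal key $i$ with an unknown probability $q_i$. The nontrivial hypotheses are those that decrypt a copy whose key is revealed often. A secret-sharing tag prevents the learner from finding out in any other way which keys these are.

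In the realizable case, $n$ labels single out one key, and the learner only has to see that key in a few hints. In the agnostic case we use the underlying bit as the label. Now all $L$ keys predict equally well, so the labels give no help in choosing among them. We prove that any nontrivial predictor identifies a key that appeared in its sample.

It remains to show that naming such a key is hard. We draw the $q_i$ from a prior under which every key that appears has probably appeared more often than its frequency warrants. Privacy and replicability both forbid selecting a key of this kind. Making $q_i$ roughly exponentially distributed forces a private learner to use $\Omega(\log L)$ hints. Making $\sqrt{q_i}$ exponentially distributed forces a replicable learner to use $\Omega(\log^2L)$. Each hint costs $1/p$ examples, and $1/p$ can be nearly $n$.

## 2 Related Work

**Private reductions.** Beimel, Nissim, and Stemmer [BNS15] and Alon, Beimel, Moran, and Stemmer [ABMS20] reduce private agnostic learning to private realizable learning by relabeling the sample. Li, Wang, and Ye [LWY25] sharpened the dependence on the privacy parameter. These arguments use uniform convergence. The pure case does not: as in [BNS13], running a $(1,0)$-private learner $O(e^n)$ times on a fixed input gives a non-uniform cover without any data.

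The closest work is that of Bun et al. [BGH+23]. Their Theorem 6.9 adapts HKLM's reduction to replicability and uses $O(n^3)$ samples at constant parameters. For privacy they first convert the learner into a replicable one, at roughly quadratic cost. Composed as black boxes, these steps give exponent six. Blanchard, Shetty, and Rakhlin [BSR26] study the different question of which families of marginals make VC classes privately learnable.

**Selection.** Bafna and Ullman [BU17] and Steinke and Ullman [SU17] proved lower bounds for private selection, and we take the use of a beta prior from the latter. Lower bounds for replicably learning a finite class $H$, of order up to $\log^2|H|$, appear in [BGH+23, LMPS26, Zha26]. We need bounds for a very permissive task, in which any item seen even once is a valid answer, and we prove these directly.

**Other techniques.** The construction combines Shamir's secret sharing [Sha79], one-time pads as used by Hardt and Ullman [HU14], and rare informative points as in HKLM's lower bound against sample removal. Section 6 uses the fingerprinting method [BUV14, DSS+15]. Our upper bound builds on Dharangutte and Sanyal's characterization of distribution-free private realizable learning [DS26]. The common-mass estimate (Lemma 7.2) and the geometrically weighted sampler are variants of theirs. We combine them with HKLM's enumeration of labelings and a private search for the optimal error.

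### Paper Organization

Section 3 gives definitions and Section 4 the construction. Section 5 proves the two polynomial lower bounds, Section 6 the exponential one, and Section 7 the matching private reduction.

## 3 Preliminaries

Instance spaces are finite, labels lie in $\{\pm1\}$, and logarithms are natural. A *class* $(\mathscr D,X,H)$ consists of a family $\mathscr D$ of distributions on $X$ and a set $H$ of classifiers. For a distribution $D$ on $X\times\{\pm1\}$, write $\mathrm{err}_D(f)=\Pr_D[f(x)\ne y]$ and $OPT=\min_{h\in H}\mathrm{err}_D(h)$.

**Definition 3.1 (Distribution-Family Learning).** An algorithm is an *$(\varepsilon,\delta)$-agnostic learner* if, given i.i.d. examples from any $D$ with marginal in $\mathscr D$, it outputs $f$ with $\mathrm{err}_D(f)\le OPT+\varepsilon$ with probability at least $1-\delta$. It is an *$(\varepsilon,\delta)$-realizable learner* if this holds whenever $OPT=0$. Learners may be improper and inefficient.

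**Definition 3.2 (Privacy).** An algorithm $\mathcal A$ is *$(\alpha,\beta)$-private* if $\Pr[\mathcal A(S)\in E]\le e^\alpha\Pr[\mathcal A(S')\in E]+\beta$ for all events $E$ and all inputs $S,S'$ that differ in one position.

Integrating over level sets shows that every function $\psi$ with values in $[0,W]$ then satisfies
$$\mathbb E\,\psi(\mathcal A(S))\le e^\alpha\,\mathbb E\,\psi(\mathcal A(S'))+\beta W.\tag{1}$$

**Definition 3.3 (Replicability [ILPS22]).** An algorithm $\mathcal A$ is *$\rho$-replicable* if, for every distribution, $\Pr[\mathcal A(S;\omega)=\mathcal A(S';\omega)]\ge1-\rho$, where $S,S'$ are independent samples and $\omega$ is a shared random string.

**Definition 3.4 (Non-Uniform Cover [HKLM24]).** A random set $C$ of classifiers is a *non-uniform $(\varepsilon,\delta)$-cover* under a given marginal if, for each $h\in H$, with probability at least $1-\delta$ some $f\in C$ has $\Pr_x[f(x)\ne h(x)]\le\varepsilon$.

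## 4 The Core Construction: Hidden Keys

### 4.1 The Class

The parameters are a noise rate $\eta\in(0,1/2]$, a hint rate $p\in(0,1/100]$, and integers $L\ge2$ and $N$. We always choose $N$ last and as large as needed.

A *key* is a function $\kappa:[N]\to\{\pm1\}$, and a *key ring* is a tuple $k=(k_1,\dots,k_L)$ of keys. Fix an injection $\mathrm{code}$ from pairs $(k,V)$, where $V\subseteq[L]$, into a finite field $\mathbb F$. Identify $[N]$ with a set of nonzero elements of $\mathbb F$. The space $X$ has two kinds of points:

- *data points* $(z,u,v)\in[N]\times\mathbb F\times\{\pm1\}^L$, where we call $z$ the *nonce* and $u$ the *tag*;
- *hints* $(I,(\kappa_i)_{i\in I})$, where $I\subseteq[L]$ and each $\kappa_i$ is a key.

For $q\in[0,1]^L$, let $V(q)=\{i:q_i\ge1/4\}$. Write $I\sim q$ for a random set that contains each $i$ independently with probability $q_i$.

**The distributions.** Take any $q$, any key ring $k$, and any polynomial $P$ over $\mathbb F$ of degree at most $2L$ with $P(0)=\mathrm{code}(k,V(q))$. The labeled distribution $D_{q,k,P}$ is sampled as follows.

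- With probability $p$, draw $I\sim q$ and output the hint $(I,(k_i)_{i\in I})$ with label $1$.
- Otherwise, draw $z\in[N]$ and $y\in\{\pm1\}$ uniformly. Draw $s\in\{\pm1\}^L$ by setting each $s_i$ independently to $-y$ with probability $\eta$, and to $y$ otherwise. Output $(z,P(z),s\odot k(z))$ with label $y$, where $s\odot k(z)=(s_ik_i(z))_{i\in[L]}$.

The family $\mathscr D$ consists of the marginals of these distributions.

**The hypotheses.** The *decoder* $g_{i,\kappa}$ maps $(z,u,v)$ to $v_i\kappa(z)$ and maps hints to $1$. For every $P$ of degree at most $2L$ with $P(0)=\mathrm{code}(k,V)$, and every $i\in V$, put into $H$ the function $h_{P,i}$ that equals $g_{i,k_i}$ on data points with $u=P(z)$ and equals $1$ elsewhere.

Call this class $\mathcal K(\eta,p,L,N)$. Under $D_{q,k,P}$ we have $h_{P,i}=g_{i,k_i}$ almost surely, and this function returns $s_i$ on data points. Therefore
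$$V(q)\neq\emptyset\quad\Longrightarrow\quad OPT\le\eta.\tag{2}$$

### 4.2 Realizable Learning

**Lemma 4.1.** *For every $\eta$ there is $c>0$ such that the following hold for all large $n$, for $L=\lfloor e^{\eta n/32}\rfloor$, and for all large $N$.*

1. *Let $e^{-cn}\le\beta\le n^{-2}$, $T=\lceil4\log(1/\beta)\rceil+4$, and $p=8T/n$. Then $\mathcal K(\eta,p,L,N)$ has a $(1,\beta)$-private $(2^{-n},0.01)$-realizable learner on $n$ samples.*
2. *Let $p=40/n$. Then $\mathcal K(\eta,p,L,N)$ has a $0.01$-replicable $(2^{-n},0.01)$-realizable learner on $O(n)$ samples.*

*Proof.* Choose $c$ so that $T\le\eta n/4$ and $p\le1/100$. Let the marginal be that of $D_{q,k,P}$ and let the target be $h_{P',i}$. If $P'=P$, put $g^*=g_{i,k_i}$ and note that $q_i\ge1/4$. Otherwise put $g^*\equiv1$. Distinct polynomials agree on at most $2L$ nonces, so in either case $g^*$ has error at most $2L/N\le2^{-n}$. At a cost of $n2^{-n}$ in probability, we may assume that $n$ examples are labeled by $g^*$.

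Every $g_{j,k_j}$ other than $g^*$ disagrees with $g^*$ with probability $(1-p)\,2\eta(1-\eta)$ or $(1-p)/2$. Both are at least $\eta/2$. By Chernoff and union bounds, except with probability $Le^{-\eta n/16}\le e^{-\eta n/32}$,
$$\text{every } g_{j,k_j}\ne g^*\text{ makes at least }\eta n/4\text{ mistakes.}\tag{3}$$

*Part 1.* We use stability-based release [TS13]. Give each pair $(j,\kappa)$ the score
$$\max\Big\{0,\ \min\big\{\#\text{hints with }\kappa\text{ in position }j,\ \ T-\#\text{mistakes of }g_{j,\kappa}\big\}\Big\}.$$
Rank the pairs by score, breaking ties in a fixed order, and let $G$ be the gap between the top two scores. Output the top pair's decoder if $G+\mathrm{Lap}(2)>T/2$, and the constant $1$ otherwise.

Each score has sensitivity $1$, so $G$ has sensitivity $2$. If two neighboring inputs have the same top pair, privacy follows from the Laplace mechanism. If not, then $G\le2$ on both, and each yields the constant except with probability at most $e^{-(T/2-2)/2}\le\beta$. So the learner is $(1,\beta)$-private.

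By (3), every pair not corresponding to $g^*$ scores $0$. If $P'\neq P$, this gives $G=0$. If $P'=P$, the number of hints containing position $i$ is binomial with mean at least $np/4=2T$, so $G=T$ except with probability $e^{-T/4}$. In both cases the output is $g^*$ unless the noise has magnitude at least $T/2$, which has probability $e^{-T/4}$. All of these failure probabilities tend to $0$.

*Part 2.* Consider the following deterministic rule on $n$ examples. If exactly one decoder revealed by the hints is consistent with the sample, output it, and otherwise output $1$. When $P'=P$, the key $k_i$ is missed with probability at most $(1-10/n)^n\le e^{-10}$. By (3), the rule outputs $g^*$ with probability at least $0.99$.

To obtain replicability on *all* distributions, use a random threshold as in [ILPS22]. Run the rule on a large constant number of independent batches, and draw a shared uniform $\vartheta\in[0.6,0.8]$. Output the classifier returned on more than a $\vartheta$ fraction of the batches, or $1$ if there is none. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.999$ all empirical frequencies are within $10^{-4}$ of their expectations. At most one expectation exceeds $1/2$, and $\vartheta$ is within $10^{-4}$ of it with probability at most $0.001$. Two runs therefore disagree with probability at most $0.003$. In the realizable case the output is $g^*$ with probability at least $0.999$. ∎

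### 4.3 From Classifiers to Keys

An agnostic learner may output any function, so we need to say what it means for a function to use a key. For $f:X\to\{\pm1\}$, a key ring $k$, and $s\in\{\pm1\}^L$, define
$$\bar f(z,v)=\mathbb E_{u\in\mathbb F}\,f(z,u,v),\qquad F(s)=\mathbb E_{z\in[N]}\,\bar f(z,s\odot k(z)).$$
Writing $s^{\oplus i}$ for $s$ with coordinate $i$ flipped, the set of keys *used by $f$* is
$$U(f,k)=\Big\{i\in[L]:\ \max_s|F(s)-F(s^{\oplus i})|>\tfrac1{100L}\Big\}.$$
This set does not depend on $q$ or $P$.

Fix $q$. In the *real experiment*, we draw $k$ uniformly, draw $P$ uniformly subject to $P(0)=\mathrm{code}(k,V(q))$, and sample from $D_{q,k,P}$. The *ideal experiment* replaces $P$ by a uniformly random function $[N]\to\mathbb F$. Given $k$, the values of $P$ at any $2L$ distinct nonces are independent and uniform. So the two experiments have the same law as long as they read $P$ only at $2L$ or fewer independently chosen nonces.

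**Lemma 4.2 (Core Lemma: Accurate Classifiers Use Observed Keys).** *Let $\mathcal B$ be any algorithm on $m\le L$ examples, and let $f=\mathcal B(S)$ in the real experiment. The following hold except with a probability that tends to $0$ as $N\to\infty$, at a rate depending only on $L$.*

1. *Every $i\in U(f,k)$ occurs in some hint of $S$.*
2. *If $U(f,k)=\emptyset$, then $\mathrm{err}(f)>0.49$.*
3. *If $\eta=1/2$, then $\Pr_x[f(x)\ne g_{i,k_i}(x)]>0.49$ for all $i\notin U(f,k)$.*

*Proof.* Item 1 concerns only $(k,S,f)$, so we may work in the ideal experiment. Fix $i$ and $s$. We can write
$$F(s)-F(s^{\oplus i})=\frac1N\sum_{z}k_i(z)\,a_z,$$
where $|a_z|\le2$ and $a_z$ is determined by $f$, $s$, and the keys other than $k_i$. Condition on all randomness except the values of $k_i$ at nonces absent from $S$. If $i$ occurs in no hint, this fixes $S$, $f$, and every $a_z$, while the remaining values of $k_i$ are independent uniform signs. The displayed quantity then has second moment at most $4m^2/N^2+4/N$. Markov's inequality and a union bound over the $L2^L$ pairs $(i,s)$ prove item 1.

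Next, put $F_P(s)=\mathbb E_zf(z,P(z),s\odot k(z))$. For fixed $s$, let
$$\Delta(z)=f(z,P(z),s\odot k(z))-\bar f(z,s\odot k(z)).$$
Then $\mathbb E(F_P(s)-F(s))^2=\mathbb E[\Delta(z)\Delta(z')]$ for fresh uniform nonces $z,z'$. This expression reads $P$ at no more than $m+2\le2L$ nonces, so we may evaluate it in the ideal experiment. There, if $z$ differs from $z'$ and from all nonces of $S$, averaging over the tag of $z$ gives $0$. The expectation is thus at most $4(m+1)/N$. By a union bound, with probability tending to $1$ we have $|F_P(s)-F(s)|\le1/200$ for all $s$. Assume this holds.

On a random data point, the mean of $f$ given $(y,s)$ is $F_P(s)$. If $U(f,k)=\emptyset$, then $F$ varies by at most $1/100$ over the cube. Since $y$ is unbiased, $\mathbb E[yF(s)]\le1/200$, and hence $\mathbb E[yF_P(s)]\le1/100$. It follows that $\mathrm{err}(f)\ge(1-p)(1-1/100)/2>0.49$, which is item 2.

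If $\eta=1/2$, then $s$ is uniform. For $i\notin U(f,k)$ we get
$$\mathbb E[s_iF(s)]=\tfrac12\mathbb E\big[s_i\big(F(s)-F(s^{\oplus i})\big)\big]\le1/200,$$
and the same calculation gives item 3. ∎

We can now turn a learner into an algorithm that selects indices from sets.

> **Algorithm 1: LearningToSelect**
>
> **Input:** an algorithm $\mathcal B$ on $m$ examples, and sets $I_1,\dots,I_M\subseteq[L]$.
>
> 1. Draw a uniform key ring $k$ and a uniform tag function $[N]\to\mathbb F$.
> 2. Generate $m$ examples $S$ as in the ideal experiment, using $I_r$ as the index set of the $r$-th hint (or $\emptyset$ if $r>M$).
> 3. **Return** $\hat U=U(\mathcal B(S),k)$.

The algorithm does not need to know $q$. Each $I_r$ affects at most one example, so it inherits the privacy of $\mathcal B$. Let $\hat\imath$ be the least element of $\hat U$, or $1$ if $\hat U$ is empty. Let $Z_i=|\{r:i\in I_r\}|$.

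**Corollary 4.3.** *Suppose $m\le L$, $100pm\le M$, and $N$ is large in terms of $L$. For any $q$, if $I_1,\dots,I_M\sim q$ are independent, then*
$$\Pr_{\rm real}[\mathrm{err}(\mathcal B(S))\le0.49]\le\Pr[Z_{\hat\imath}\ge1]+0.02.\tag{4}$$
*Let $\hat\imath'$ come from a second run on fresh sets $I'_1,\dots,I'_M\sim q$ that shares only the key ring, the tag function, and the coins $\omega$ of $\mathcal B$. Then*
$$\Pr_{\rm real}\big[\mathcal B(S;\omega)=\mathcal B(S';\omega),\ \mathrm{err}(\mathcal B(S;\omega))\le0.49\big]\le\Pr[\hat\imath=\hat\imath',\ Z_{\hat\imath}\ge1]+0.03.\tag{5}$$

*Proof.* By Lemma 4.2, outside an event of probability $0.01$, error at most $0.49$ implies that $U(f,k)$ is nonempty and that all its elements occur in hints of $S$. This last event, like the equality of the two outputs, depends only on $k$, $\omega$, and at most $2m\le 2L$ examples. We may therefore pass to the ideal experiment. A run of Algorithm 1 reproduces that experiment unless it needs more than $M$ hints, which has probability at most $0.01$ by Markov's inequality. ∎

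## 5 Two Polynomial Lower Bounds

### 5.1 Tracing: Differential Privacy

**Theorem 5.1.** *For every $\eta\in(0,1/2]$ there is $c>0$ such that, for all large $n$ and all $\beta\in[e^{-cn},n^{-2}]$, some class has the following properties.*

1. *It has a $(1,\beta)$-private $(2^{-n},0.01)$-realizable learner on $n$ samples.*
2. *Let $1/n\le\alpha\le1$ and $\beta'\le\alpha^2/n$. For every $(\alpha,\beta')$-private algorithm $\mathcal B$ on*
$$m\le\frac{c\,n^2}{\alpha\log(1/\beta)}$$
*samples, there is a distribution with marginal in $\mathscr D$ and $OPT\le\eta$ on which $\Pr[\mathrm{err}(\mathcal B(S))\le0.49]\le0.1$.*

We first prove the selection bound. It says that a private algorithm will usually name an index that it has never seen.

**Lemma 5.2.** *Let $0<\alpha\le1$, $a=\alpha/100$, and $b=5\alpha M$. Draw $q_1,\dots,q_L$ independently from $\mathrm{Beta}(a,b)$, and then draw $I_1,\dots,I_M\sim q$ independently. If $\hat\imath\in[L]$ is computed $(\alpha,\beta')$-privately from these sets and $M\beta'\le\alpha/100$, then $\mathbb E Z_{\hat\imath}\le0.04$.*

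*Proof.* Given the sets, $q_i$ has law $\mathrm{Beta}(a+Z_i,\,b+M-Z_i)$, and $\hat\imath$ is independent of $q$. Hence
$$\mathbb E\,q_{\hat\imath}=\frac{a+\mathbb EZ_{\hat\imath}}{a+b+M}.$$
If we replace $I_r$ in the input by a fresh draw from $q$, the output lies in the original $I_r$ with probability exactly $\mathbb E\,q_{\hat\imath}$. Privacy thus gives $\Pr[\hat\imath\in I_r]\le e^\alpha\mathbb E\,q_{\hat\imath}+\beta'$. Summing over $r$,
$$\mathbb EZ_{\hat\imath}\le\frac{e^\alpha}{1+5\alpha}\,(a+\mathbb EZ_{\hat\imath})+M\beta'.$$
Since $e^\alpha\le1+2\alpha$, the fraction is at most $1-\alpha/2$. Rearranging gives $\mathbb EZ_{\hat\imath}\le2(a+M\beta')/\alpha\le0.04$. ∎

*Proof of Theorem 5.1.* Use the class from Lemma 4.1(1), and set $M=\lfloor\eta n/(1000\alpha)\rfloor$. Then $M\beta'\le\alpha/100$, and for large $n$ we have $1\le b\le\eta n/200$. For small enough $c$, the assumed bound on $m$ gives $m\le Mn/(800T)=M/(100p)$ and $m\le n^3\le L$.

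Draw $q$ as in Lemma 5.2. By that lemma and (4), $\mathcal B$ reaches error $0.49$ with probability at most $0.06$, on average over $(q,k,P)$.

We check that $V(q)$ is usually nonempty. As $a\le1\le b$, the normalizing constant of the beta density is at most $1/a$, so the density at $x$ is at least $a(1-x)^{b-1}$. Integrating over $[1/4,1/2]$ gives
$$\Pr[q_i\ge1/4]\ge\frac{a\,2^{-b}}4\ge\frac{2^{-\eta n/200}}{400n}.$$
Multiplied by $L$, this tends to infinity. So $V(q)\neq\emptyset$ with probability at least $0.9$. Some triple $(q,k,P)$ with $V(q)\ne\emptyset$ therefore has success probability at most $0.06/0.9<0.1$, and (2) finishes the proof. ∎

The same class is agnostically learnable at constant accuracy from $n$ public and $O(n)$ private examples, by HKLM's semi-private reduction. The superlinear cost arises only when all examples must be protected. Since $\eta$ is arbitrary, the bound also applies to learners with error $C\cdot OPT+\varepsilon$, for any constants $C$ and $\varepsilon<0.49$.

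### 5.2 The Winner's Curse: Replicability

**Theorem 5.3.** *For every $\eta\in(0,1/2]$ there is $c>0$ such that, for all large $n$, some class has the following properties.*

1. *It has a $0.01$-replicable $(2^{-n},0.01)$-realizable learner on $O(n)$ samples.*
2. *For every algorithm $\mathcal B$ on $m\le cn^3$ samples, there is a distribution with marginal in $\mathscr D$ and $OPT\le\eta$ on which*
$$\Pr\big[\mathcal B(S;\omega)=\mathcal B(S';\omega)\ \text{ and }\ \mathrm{err}(\mathcal B(S;\omega))\le0.49\big]\le0.1.$$

In particular, if $\rho+\delta<0.9$, then a $\rho$-replicable learner that reaches error $0.49$ with probability $1-\delta$ needs $\Omega(n^3)$ samples.

A replicable choice can be reproduced from independent data, so its count should be within a few standard deviations of its mean. We design a prior under which this is unlikely for every index with a positive count. Let $M=R^2$ for a positive integer $R$. Independently for each $i$, draw a *level* $j\in\{1,\dots,100R\}$ with probability $\pi_j\propto100^{-j}$, and set
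$$q_i=q^{(j)}:=\Big(\frac j{200R}\Big)^2.$$
The top level gives $q_i=1/4$.

**Lemma 5.4.** *Draw $q$ as above, and then draw $I_1,\dots,I_M,I'_1,\dots,I'_M\sim q$ independently. Let $\hat\imath$ be computed from the $I_r$ and $\hat\imath'$ from the $I'_r$, using possibly shared randomness that is independent of $q$ and of the sets. Then $\Pr[\hat\imath=\hat\imath',\ Z_{\hat\imath}\ge1]\le0.03$.*

*Proof.* At level $j$, the count $Z_i$ is binomial with mean $\lambda_j=(j/200)^2$. Call a count $x$ *ordinary for $j$* if
$$x\le\lambda_j+10\sqrt{\lambda_j}=\lambda_j+j/20.$$
Call an index ordinary if its count is ordinary for its level. Given $q$, the index $\hat\imath'$ is independent of the counts. By Chebyshev's inequality, it fails to be ordinary with probability at most $0.01$.

Now let $x\in[M]$ be ordinary for $j$. Since $x\geq1$, we must have $j\ge2$. Write $q'=q^{(j-1)}$ and $\Delta=q^{(j)}-q'$. Using $\log(1+u)\le u$,
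$$\log\frac{\Pr[Z_i=x\mid j]}{\Pr[Z_i=x\mid j-1]}\le\frac{x\Delta}{q'}-\frac{(M-x)\Delta}{1-q'}=\frac\Delta{q'}\cdot\frac{x-\lambda_{j-1}}{1-q'}.$$
The three factors satisfy
$$\frac\Delta{q'}=\frac{2j-1}{(j-1)^2}\le\frac6j,\qquad x-\lambda_{j-1}\le\frac j{20}+\frac{2j}{200^2}\le\frac j{19},\qquad\frac1{1-q'}\le\frac43.$$
The logarithm is therefore at most $8/19<\log2$, and so
$$\pi_j\Pr[Z_i=x\mid j]\le\tfrac1{50}\,\pi_{j-1}\Pr[Z_i=x\mid j-1].$$
Summing over the levels $j$ for which $x$ is ordinary, we get $\Pr[i\text{ ordinary}\mid Z_i=x]\le0.02$ for every $x\ge1$.

Given $I_1,\dots,I_M$ and the algorithm's randomness, the posterior of the level of $i$ depends only on $Z_i$. Hence $\Pr[\hat\imath\text{ ordinary},\ Z_{\hat\imath}\ge1]\le0.02$. If $\hat\imath=\hat\imath'$ and $Z_{\hat\imath}\ge1$, then either this event occurs or $\hat\imath'$ is not ordinary. ∎

*Proof of Theorem 5.3.* Use the class from Lemma 4.1(2), and set $R=\lfloor\eta n/30000\rfloor$. For small enough $c$, we have $m\le R^2n/4000=M/(100p)$ and $m\le L$. By Lemma 5.4 and (5), the probability in the theorem is at most $0.06$ on average over $(q,k,P)$.

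Each index is at the top level with probability at least $100^{-100R}\ge e^{-\eta n/64}$. Since $L=\lfloor e^{\eta n/32}\rfloor$, for large $n$ we have $V(q)\ne\emptyset$ with probability at least $0.9$. Averaging and (2) complete the proof as before. ∎

The realizable learners in both theorems are improper. We do not know whether the same gaps can occur when the realizable learner is proper.

## 6 Private Covers

A private realizable learner does yield a private non-uniform cover. Take $O(2^n)$ disjoint batches of $n$ points, label each batch at random, and run the learner on each. This uses $O(n2^n)$ samples. We show that exponentially many are needed, even if the cover may be far larger than $2^n$.

**Theorem 6.1.** *There is $c>0$ such that, for all large $n$ and every $\Gamma\in\mathbb N$, some class has the following properties.*

1. *It has a $(1,e^{-cn})$-private $(2^{-n},0.01)$-realizable learner on $n$ samples.*
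2. *If a $(1,\frac1{4m})$-private algorithm on $m$ unlabeled samples outputs a non-uniform $(0.49,1/2)$-cover of size at most $\Gamma$ under every marginal in $\mathscr D$, then $m\ge e^{cn}$.*

*Proof.* Use the class from Lemma 4.1(1) with $\eta=1/2$ and $\beta=e^{-cn}$, where $c<1/200$ is small enough for that lemma. Then $L=\lfloor e^{n/64}\rfloor$, and we may assume $m\le L$.

Run Algorithm 1 with $M=m$, using the covering algorithm as $\mathcal B$. If it produces the cover $C$, return $\hat U=\bigcup_{f\in C}U(f,k)$. This is a private function of $I_1,\dots,I_m$, and it reproduces the ideal experiment exactly. Choose $N$ so that Lemma 4.2 holds for all members of $C$ at once, except with probability $0.01$.

Let $x_0=1/(10m)$. Draw the $q_i$ independently and uniformly from $[x_0,1/2]$, and put $\phi_i(x)=\Pr[i\in\hat U\mid q_i=x]$, a polynomial in $x$. Lemma 4.2(1) gives $\phi_i(x_0)\le mx_0+0.01=0.11$. When $q_i=1/2$, the function $h_{P,i}$ belongs to $H$. The covering guarantee and Lemma 4.2(3) then give $\phi_i(1/2)\ge0.49$. Thus
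$$\mathbb E\,\phi_i'(q_i)=\frac{\phi_i(1/2)-\phi_i(x_0)}{1/2-x_0}\ge\frac12.$$

Define
$$\sigma_{r,i}=\frac{\mathbf 1[i\in I_r]-q_i}{q_i(1-q_i)},\qquad Y_r=\sum_{i\in\hat U}\sigma_{r,i}.$$
The sum $\sum_r\sigma_{r,i}$ is the derivative in $q_i$ of the log-likelihood of the sets. Therefore
$$\sum_r\mathbb EY_r=\sum_i\mathbb E\,\phi'_i(q_i)\ge L/2.$$

Let $Y_r'$ be defined like $Y_r$, with the same $\sigma_{r,i}$, but with $\hat U$ computed after replacing $I_r$ by a fresh draw. Given $q$ and this new output, the $\sigma_{r,i}$ are independent, have mean $0$, and have variance at most $20m$. So $\mathbb E|Y_r'|\le\sqrt{20mL}$.

For any output, the positive part of the sum defining $Y_r$ is at most $\sum_{i\in I_r}1/q_i$, a quantity with mean $L$. Applying (1) to the positive part, conditionally on $q$ and all the sets, gives
$$\mathbb EY_r\le e\sqrt{20mL}+\frac L{4m}.$$
Summing over $r$ yields $L/4\le em\sqrt{20mL}$, that is, $m^3\ge L/(320e^2)$. For large $n$ this implies $m\ge e^{cn}$. ∎

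## 7 An Optimal Private Reduction

By Theorem 6.1, a sample-efficient reduction cannot in general release its cover. We instead use the cover only to define weights, and release a single classifier.

**Theorem 7.1 (Private Realizable $\to$ Private Agnostic).** *Let $\mathcal A$ be a $(1,\beta)$-private $(\varepsilon/2,1/2)$-realizable learner for $(\mathscr D,X,H)$ on $n$ samples, where $\varepsilon\le1$ and $0<\beta\le1/(25n)$. Let $\alpha,\beta',\delta\in(0,1]$, and put*
$$\ell=\min\Big\{n,\ \log\frac1{8n\beta}\Big\},\qquad K=n+\log\frac1{\alpha\beta'\varepsilon\delta}.$$
*Then there is an $(\varepsilon,\delta)$-agnostic learner that is $(\alpha,\beta')$-private in all of its data and uses*
$$m_U=O\Big(\frac{nK}{\alpha\ell}+n\log\frac1\delta\Big)\ \text{ unlabeled and }\ m_L=O\Big(\frac K{\varepsilon^2}+\frac K{\alpha\varepsilon}\Big)\ \text{ labeled samples.}$$

Take constant $\varepsilon$ and $\delta$, parameters as in Theorem 5.1, and $\beta'\ge e^{-n}$. The total is then $O(n^2/(\alpha\log(1/\beta)))$, which matches the lower bound in $n$, $\alpha$, and $\beta$.

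We start with a without-replacement form of an estimate from [DS26]. It says that the output of a private algorithm cannot reliably point to a small set that meets its input.

**Lemma 7.2.** *Fix $m>n$ labeled examples. Let $J=(J_1,\dots,J_n)$ be a uniform sequence of distinct indices in $[m]$, and let $G$ be the output of a $(1,\beta)$-private algorithm on the examples indexed by $J$. Assign to each output $g$ a set $B(g)\subseteq[m]$ of size at most $j$, and suppose $\nu=ej/(m-n)\le1$. Then for every set $\mathcal G$ of outputs,*
$$\Pr[G\in\mathcal G,\ J\cap B(G)=\emptyset]\ge(1-\nu)^n\Pr[G\in\mathcal G]-n\beta.$$

*Proof.* Let $p_r=\Pr[G\in\mathcal G,\ J_1,\dots,J_r\notin B(G)]$. Form $J'$ by replacing $J_r$ with a uniform index outside $J$, and let $G'$ be the output on $J'$. By privacy,
$$p_{r-1}-p_r\le e\Pr\big[G'\in\mathcal G,\ J_1,\dots,J_{r-1}\notin B(G'),\ J_r\in B(G')\big]+\beta.$$
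The pair $(J',G')$ has the law of $(J,G)$. Given this pair, $J_r$ is uniform on the $m-n$ indices outside $J'$. The right side is therefore at most $\nu p_{r-1}+\beta$. Iterating $p_r\ge(1-\nu)p_{r-1}-\beta$ proves the claim. ∎

For large absolute constants $C_1$ and then $C_2$, set
$$t=\Big\lceil\frac{C_1K}\alpha\Big\rceil,\qquad\gamma=\frac\alpha6,\qquad\theta=\frac{e^{-2n}}{16},$$
$$m_U=n+\Big\lceil\frac{4ent}\ell\Big\rceil+n\Big\lceil8\log\frac5\delta\Big\rceil,\qquad m_L=\Big\lceil\frac{C_2K}{\varepsilon^2}+\frac{20t}\varepsilon\Big\rceil.$$

Let $x_1,\dots,x_{m_U}$ be the unlabeled sample, and let $\mathrm{mis}(g)$ count the mistakes of $g$ on the labeled sample. With $J$ as in Lemma 7.2 and a uniform labeling $y\in\{\pm1\}^n$, define
$$w_j(g)=\min_{B\subseteq[m_U],\ |B|\le j}\ \Pr_{J,y,\mathcal A}\big[\mathcal A(x_J,y)=g,\ J\cap B=\emptyset\big].$$
Thus $w_0$ is the law of a random element of an HKLM cover built from all labelings, and $w_j$ is the part of it that survives any $j$ deletions. Writing $\|\cdot\|$ for total mass, put
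$$\mu_{\tau,j}(g)=w_j(g)\,\mathbf 1[\mathrm{mis}(g)+j\le\tau],\qquad\mathrm{depth}(\tau)=\big|\{j\in[2t]:\|\mu_{\tau,j}\|\ge\theta\}\big|.$$

> **Algorithm 2: Private Agnostic to Private Realizable Reduction**
>
> **Input:** a private realizable learner $\mathcal A$, an unlabeled sample, and a labeled sample.
>
> 1. Draw a threshold $3t/2+\mathrm{Lap}(4/\alpha)$. Scan the multiples $\tau$ of $\varepsilon m_L/10$ in $[0,2m_L]$ in increasing order. Stop at the first for which $\mathrm{depth}(\tau)+\mathrm{Lap}(8/\alpha)$ reaches the threshold, using fresh noise each time. If there is none, return $\bot$.
> 2. Set $W(g)=\sum_{j=0}^te^{\gamma j}\mu_{\tau,j}(g)$ and $W(\bot)=1/(\gamma\beta')$.
> 3. **Return** a sample from $W/\|W\|$. The output $\bot$ stands for the constant classifier $1$.

*Proof of Theorem 7.1.* We begin with privacy. The measures $\mu_{\tau,j}$ decrease in $j$. Moreover, for neighboring inputs, with primes marking the second,
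$$\mu_{\tau,j+1}\le\mu'_{\tau,j}.\tag{6}$$
If the inputs differ in an unlabeled point, this follows by adding its index to the set $B$ that attains $w'_j(g)$. If they differ in a labeled example, it follows because $\mathrm{mis}(g)$ changes by at most $1$.

By (6), $\mathrm{depth}(\tau)$ has sensitivity $1$. Step 1 is thus the AboveThreshold algorithm, and is $(\alpha/2,0)$-private [DR14, Theorem 3.23].

Now fix $\tau$. The term $j=0$ of $W$ has mass at most $1$, so (6) gives $W(E)\le e^\gamma W'(E)+1$ for every event $E$. By symmetry, and since $\|W\|\ge1/(\gamma\beta')$, we also have $\|W'\|\le(e^\gamma+\gamma)\|W\|\le e^{2\gamma}\|W\|$. Hence
$$\frac{W(E)}{\|W\|}\le e^{3\gamma}\frac{W'(E)}{\|W'\|}+\beta'.$$
By composition, the whole algorithm is $(\alpha,\beta')$-private.

We turn to accuracy. Let $h^*\in H$ be optimal, and let $\mathcal G$ be the set of classifiers within distance $\varepsilon/2$ of $h^*$ under the marginal. As a function of the unlabeled sample, $\Pr_{J,\mathcal A}[\mathcal A(x_J,h^*(x_J))\in\mathcal G]$ is a U-statistic of order $n$ with kernel in $[0,1]$ and mean at least $1/2$. By Hoeffding's inequality for U-statistics [Hoe63], it is at least $1/4$ except with probability $e^{-\lfloor m_U/n\rfloor/8}\le\delta/5$.

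Apply Lemma 7.2 to the points labeled by $h^*$, with $B(g)$ attaining $w_{2t}(g)$. Here $\nu\le\ell/(2n)\le1/2$, so $(1-\nu)^n\ge e^{-\ell}$. Also $n\beta\le e^{-\ell}/8$. For every $J$, the labeling $y$ equals $h^*(x_J)$ with probability $2^{-n}$. Therefore
$$w_{2t}(\mathcal G)\ge2^{-n}e^{-\ell}/8\ge2\theta.\tag{7}$$

Call $g$ *misleading* if $|\mathrm{mis}(g)/m_L-\mathrm{err}(g)|>\varepsilon/10$. The distribution $w_0$ is independent of the labeled sample, and $\log(t+1)=O(K)$. By Hoeffding's and Markov's inequalities, for large $C_2$ and except with probability $\delta/5$,
$$w_0(\text{misleading})\le\frac{10}\delta e^{-\varepsilon^2m_L/50}\le\frac{\delta\theta}{5(t+1)}.\tag{8}$$

By (7) and (8), the members of $\mathcal G$ that are not misleading have $w_{2t}$-mass at least $\theta$. Each makes at most $(OPT+0.6\varepsilon)m_L$ mistakes. Since $2t\le\varepsilon m_L/10$, some scanned value $\tau\le(OPT+0.8\varepsilon)m_L$ has depth $2t$.

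For large $C_1$, all $O(1/\varepsilon)$ noise terms in Step 1 have magnitude below $t/4$, except with probability $\delta/5$. The scan then stops at a value $\tau\le(OPT+0.8\varepsilon)m_L$ of depth at least $t$. In particular, $\|W\|\ge e^{\gamma t}\theta$.

It follows that Step 3 returns $\bot$ with probability at most $e^{-\gamma t}/(\gamma\beta'\theta)\le\delta/5$, again for large $C_1$. Since $W(g)\le(t+1)e^{\gamma t}w_0(g)$, inequality (8) shows that it returns a misleading classifier with probability at most $\delta/5$. Any other output has error at most $\tau/m_L+\varepsilon/10\le OPT+\varepsilon$. The five failure probabilities sum to $\delta$. ∎

At constant $\alpha$, $\varepsilon$, and $\delta$, and with $\beta'\ge e^{-n}$, Algorithm 2 uses only $O(n)$ labels, as HKLM's reduction does. The additional cost of full privacy can be paid entirely in unlabeled data.
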